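# WHEN NOISY CHAIN-OF-THOUGHT HELPS: A STATISTICAL QUERY TRICHOTOMY FOR HEREDITARY NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clean chain-of-thought (CoT) traces make bounded-fan-in circuits easy to learn. We determine which kinds of trace noise preserve this advantage. A noise model assigns to each true trace a closed convex set of distributions over observed traces, with one symbol from a fixed finite alphabet per step. An adversary chooses from this set separately for each input. We assume that the model is hereditary, meaning that any subsequence of an admissible observation is admissible. We show that every fixed, known model of this kind is *stable*, *sliding* or *erasing*. With correct final answers, the distribution-free statistical query complexity of learning circuits is then polynomial, $N^{\Theta(\log N)}$ or exponential, respectively, in the circuit size $N$. Here the steps have fan-in at most a constant $s\ge3$, and the answer is either such a gate or the parity of all the steps. If the steps are written in causal order, the middle case becomes polynomial, so that every model which cannot erase the trace outright permits efficient learning. If the answers themselves carry Massart noise, bounded-fan-in circuits are efficiently learnable from statistical queries exactly when the model is stable.

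## 1 INTRODUCTION

Intermediate steps can turn an intractable learning problem into a sequence of easy ones (Rivest and Sloan, 1994; Wies et al., 2023; Joshi et al., 2025). Anonymous (2027) proves this in the statistical query (SQ) model for a bounded-fan-in directed acyclic graph (DAG) whose edges, gates and topological order are all unknown. That paper asks when the observed steps carry enough information. It gives sufficient conditions for clean traces, observes that a known independent channel can be inverted, and lists noisy and partial traces as a direction for further work.

Errors in reasoning need not be independent or follow a known law. They can depend on the question, come in bursts, or affect every trace in a dataset. Then there is no channel to invert, and a given step may be wrong more often than right. Our aim is a criterion that decides, for a whole family of noise models at once, whether the trace is still useful.

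**Three Kinds of Noise.** Say that the noise *hides* a set of traces if it can give all of them the same observed distribution. Only two sets turn out to matter: the set of all traces, and the set of *thresholds* $+\cdots+-\cdots-$ (or their negations). A model is *erasing* if it hides all traces at every length. It is *sliding* if it hides thresholds at every length but is not erasing. Otherwise it is *stable*.

For every closed, convex, hereditary model (Definition 1), we obtain the following worst-case SQ costs for circuits with $N$ nodes.

| Noise model | Correct answers, any order | Correct answers, causal order | Noisy answers, either order |
|---|---|---|---|
| Stable | polynomial | polynomial | polynomial |
| Sliding | $N^{\Theta(\log N)}$ | polynomial | $N^{\Omega(\log N)}$ for error $1/N$ |
| Erasing | $2^{\Omega(N)}$ | $2^{\Omega(N)}$ | $2^{\Omega(N)}$ |

The fan-in bound is a constant $s\ge3$. The lower bound in the entry $N^{\Theta(\log N)}$ also uses one wide gate, an answer equal to the parity of all steps. For burst errors that gate is unnecessary.

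**Contributions.**

- We prove the trichotomy for correct answers, and show that writing each step after its parents removes the middle case (Theorem 1). With clean traces the written order does not affect polynomial learnability. Under sliding noise it does.
- We characterize the models under which bounded-fan-in circuits remain efficiently SQ-learnable when the answers have Massart noise (Theorem 2).
- We deduce a zero–one law. Under a model that treats all positions alike, either the trace can be erased or all bounded-fan-in circuits are learnable in polynomial time (Corollary 1).

The upper bounds hold for every input distribution and every depth, and they bound running time as well as queries. They need no coverage or separation condition. They produce an accurate predictor, rather than the DAG itself.

## 2 Related Work

**Learning from Intermediate Steps.** Rivest and Sloan (1994) learn circuits from a teacher who presents one gate per lesson, in order, and they also consider noisy lessons. We borrow their device of abstaining so that errors do not compound with depth. Daniely (2026) and Anonymous (2027) handle an unknown hierarchy of correct intermediate labels. Joshi et al. (2026) show that traces from a few different correct teachers can leave autoregressive linear thresholds cryptographically hard to learn. Each of these works studies particular observation models. Here the observation model is the object being classified.

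**General Label Noise.** Wu et al. (2023) describe label noise by closed convex sets of distributions, as we do. They characterize statistical risk when the sets belonging to different labels are separated. Our question is computational, and the sets belonging to different traces may intersect.

**Sources of the Techniques.** The three classes are modeled on Shelah's (1978) dividing lines, stability and the independence property. The link between deep trees and thresholds is classical for set systems (Hodges, 1997; Alon et al., 2019). Lemma 4 is a version for noisy observations, proved by a weak compactness argument of the kind discussed by Ben Yaacov (2014). Our branching evaluation is related to decision-tree rank (Ehrenfeucht and Haussler, 1989), and Appendix C adapts Littlestone's (1988) standard optimal algorithm. The lower bounds use the method of Blum et al. (1994). Removing the low Fourier levels of a conjunction is due to Feldman (2011), and the connection between such constructions and Massart noise is due to Chen et al. (2020).

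## 3 Preliminaries

### 3.1 The Statistical Query Model with Noisy Traces

A target is a DAG with inputs $x\in\{\pm1\}^d$, intermediate nodes or *steps* $Z_1(x),\dots,Z_k(x)$, and an answer $Y(x)$, which is a sink. All values are signs, and $N:=d+k+1$. Steps are numbered in the order in which they are written. The target is *causal* if every step is written after all steps that are its parents.

Fix a constant $s$. In the class $\mathcal F_s$, every non-input node is an unknown function of at most $s$ unknown parents. The larger class $\mathcal F_s^\oplus$ also allows the answer $Y=\prod_u Z_u$.

**Definition 1 (Noise Model).** *Let $\Sigma$ be a finite alphabet. A noise model $\mathcal M$ assigns to every word $v\in\{\pm1\}^q$, for every $q$, a nonempty closed convex set $\mathcal M(v)$ of distributions on $\Sigma^q$. It must be hereditary: if $\mu\in\mathcal M(v)$ and $J\subseteq[q]$, then the marginal $\mu_J$ belongs to $\mathcal M(v_J)$, with $J$ listed in increasing order.*

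Convexity lets the adversary randomize. Heredity says that the same noise specification applies to any selection of steps.

The input $X$ has an arbitrary distribution $D$. For each $x$, an adversary who knows the target fixes a law in $\mathcal M(Z(x))$ for the observed trace $T$. The learner also observes an answer $\tilde Y\in\{\pm1\}$. Answers are *verified* if $\tilde Y=Y$. They are *$\kappa$-noisy* (Massart noise) if
$$\mathbb E[\tilde Y\,Y(x)\mid X=x]\ge\kappa\quad\text{for every }x,$$
with any dependence between $T$ and $\tilde Y$.

The oracle $\mathrm{STAT}(\tau)$ returns $\mathbb E\,\phi(X,T,\tilde Y)$ to within $\tau$, for any $\phi$ with values in $[-1,1]$ (Kearns, 1998).

**Definition 2 (Cost of Learning).** *A learner knows $\mathcal M,d,k,s$ and $\kappa$. For every target, distribution, adversary and valid oracle, it must output $h$ with $\Pr(h(X)\ne Y(X))\le\varepsilon$, with probability at least $2/3$. Its cost is the largest of its number of queries $Q$, its inverse tolerance $1/\tau$, and its running time, including the time to evaluate a query or $h$.*

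Bounds in terms of $N$ refer to the worst case over $d+k+1=N$. Our lower bounds apply to $Q/\tau^2$, regardless of running time. Our upper bounds yield learners from independent examples, with polynomial overhead, by estimating each query empirically.

### 3.2 Motivating Example: One Burst of Errors

Let $\mathcal M_{\rm burst}(v)$ consist of all distributions on words obtained from $v$ by negating one interval, possibly empty. The adversary can corrupt every trace, and can turn any chosen step into a fair coin. It can also change every trace of the form $+\cdots+-\cdots-+\cdots+$ into the all-plus word. Yet an observed trace leaves only $O(k^2)$ possibilities for the true one.

> **Question.** *Is this much information enough for efficient learning, and what property of the noise decides the matter?*

Corollary 2 shows that for bursts the answer depends on the order in which the steps are written.

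## 4 Learning a DAG from Noisy Traces

**Definition 3.** *A model $\mathcal M$ is **erasing** if $\bigcap_{v\in\{\pm1\}^q}\mathcal M(v)\neq\varnothing$ for every $q$. It **hides thresholds** if there is a sign $b$ such that*
$$\bigcap_{j=0}^q\mathcal M\big(b^j(-b)^{q-j}\big)\ne\varnothing\quad\text{for every }q,$$
*where powers denote repetition. It is **stable** if it does not hide thresholds, and **sliding** if it hides thresholds but is not erasing.*

Erasing models hide thresholds, so the three classes partition all noise models.

### 4.1 The Algorithm

The learner never tries to decode an observed trace. It evaluates the unknown circuit under tentative guesses and branches when the guesses disagree. When there is too much branching, the trace is used to discredit one branch.

**Auxiliary Quantities.** A *tree of depth $\ell$* is a complete binary decision tree that queries steps, with no step repeated on a path. It is *increasing* if the step numbers increase along every path. For a leaf $a$, let $U(a)$ be the set of steps queried on its path. Let $w(a)$ be the word of values that the path assigns to them, in written order.

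A *referee with margin $\gamma$* for a tree is a family of functions $F_a:\Sigma^k\to[-1,1]$, one per leaf, such that
$$\sum_aF_a\le0\ \text{ pointwise},\qquad \mathbb E_\mu F_a\ge\gamma\ \text{ whenever $v$ reaches $a$ and }\mu\in\mathcal M(v).\tag{1}$$
A referee need not identify the true leaf. It only has to favor that leaf over a random one.

A *rule* is a Boolean function of at most $s$ specified inputs and steps. Fix a true rule for each node. There are at most $R:=2^{2^s}N^s$ rules, counting also the product rule that $\mathcal F_s^\oplus$ allows for the answer. Inputs have depth $0$. The depth of a step is one more than the largest depth of a parent, or $1$ if it has none.

A *guess* is a triple $(t,u,g)$ with $t,u\in[k]$ and $g$ a rule. It is *sound* if $g$ is the true rule of step $u$ and $t\ge\operatorname{depth}(u)$. A *candidate* is an answer rule followed by at most $\ell$ guesses. It is *sound* if its answer rule is the true one and all its guesses are sound. There are at most $H:=R(1+k^2R)^\ell$ candidates. Initially all of them survive.

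**Step 1: Evaluate with Branching.** On input $x$, start with $z=(+1,\dots,+1)$ and with the first surviving candidate that has no guesses. Visit the slots $(t,u)\in[k]^2$ in lexicographic order. At slot $(t,u)$, a branch with current candidate $\rho$ acts as follows.

(i) If $\rho$ already contains a guess about $u$, do nothing.

(ii) Otherwise, collect the values $g(x,z)$ over all $g$ such that $\rho$ followed by $(t,u,g)$ survives. If exactly one value occurs, assign it to $z_u$. If none occurs, do nothing.

(iii) If both values occur, fork. The branch for value $b$ sets $z_u=b$ and appends to $\rho$ the first such guess that gives $b$.

A branch stops at its $\ell$-th fork. If some branch passes all slots with fewer than $\ell$ forks, take the first one and let $h(x)$ be its answer rule applied to $(x,z)$. Its final candidate is *responsible* for $x$.

Otherwise, put $x$ in a set $B$ and let $h(x)=1$. For $x\in B$, the forks form a tree of depth $\ell$, with a surviving candidate $\rho_a(x)$ at each leaf $a$. Let $(F^x_a)$ be a referee for this tree.

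**Step 2: Eliminate Candidates.** For each surviving $\rho$, submit the following queries with tolerance $\tau=\gamma\varepsilon/(6H)$:
$$\phi_\rho=\mathbf 1\{x\in B\}\,2^{-\ell-1}\sum_{a:\,\rho_a(x)=\rho}\big(F^x_a(T)-\gamma\big),\tag{2}$$
$$\phi'_\rho=\mathbf 1\{\rho\text{ is responsible for }x,\ h(x)\ne\tilde Y\}.\tag{3}$$
Remove every $\rho$ whose first response is below $-\tau$ or whose second is above $\tau$. If nothing is removed, output $h$. Otherwise, return to Step 1.

**Causal Targets.** For causal targets, visit only the slots $(1,u)$, and call a guess sound whenever its rule is true. All the resulting trees are increasing.

### 4.2 Correctness and Classification

In the next two propositions, the referees are assumed to be computable in time $N^{O(\ell)}$.

**Proposition 1.** *Suppose every tree of depth $\ell$ has a referee with margin $\gamma$. With verified answers, the algorithm learns $\mathcal F_s^\oplus$ at cost $N^{O(\ell)}/(\gamma\varepsilon)$. For causal targets, referees for increasing trees suffice.*

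Test (3) fails with noisy answers, because a sound candidate can then disagree with the label. A second algorithm, given in Appendix C, uses bounded fan-in to certify the value of any step from at most $(s+1)^\ell$ true rules, however deep that step is.

**Proposition 2.** *Suppose every tree of depth $\ell$ has a referee with margin $\gamma$. With $\kappa$-noisy answers, $\mathcal F_s$ is learnable at cost $N^{O(\ell(s+1)^\ell)}/(\min(\gamma,\kappa)\,\varepsilon)$.*

The next result supplies the referees.

**Proposition 3.** *For every noise model $\mathcal M$ there are constants $\ell_0$ and $\gamma>0$ such that polynomial-time referees with margin $\gamma$ exist for:*

*(i) all trees of depth $\ell_0$, if $\mathcal M$ is stable;*

*(ii) all increasing trees of depth $\ell_0$, if $\mathcal M$ is not erasing;*

*(iii) all trees of depth $\lceil\ell_0\ln(2k)\rceil$, if $\mathcal M$ is not erasing.*

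Together with lower bounds, these give the two main results. Implied constants, including the degrees of the polynomials, depend on the fixed parameters.

**Theorem 1 (Verified Answers).** *Fix $s\ge3$ and a noise model $\mathcal M$. Consider learning $\mathcal F_s^\oplus$ with verified answers.*

*(a) If $\mathcal M$ is stable, cost $\operatorname{poly}(N)/\varepsilon$ suffices.*

*(b) If $\mathcal M$ is sliding, cost $N^{O(\log N)}/\varepsilon$ suffices, and cost $N^{\Omega(\log N)}$ is necessary for $\varepsilon=1/5$. For causal targets, cost $\operatorname{poly}(N)/\varepsilon$ suffices.*

*(c) If $\mathcal M$ is erasing, cost $2^{\Omega(N)}$ is necessary for $\varepsilon=1/5$, even for causal targets in $\mathcal F_2$.*

**Theorem 2 (Noisy Answers).** *Fix $s\ge2$, $\kappa\in(0,1)$ and a noise model $\mathcal M$. With $\kappa$-noisy answers, $\mathcal F_s$ is learnable at cost $\operatorname{poly}(N,1/\varepsilon)$ if and only if $\mathcal M$ is stable. If $\mathcal M$ is not stable, cost $N^{\Omega(\log N)}$ is necessary for $\varepsilon=1/N$, even for causal targets in $\mathcal F_2$.*

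For causal targets with verified answers, Theorem 1 reduces learnability to a condition on short traces. If there is a single length at which the noise cannot hide all words, then circuits of every size are efficiently learnable.

## 5 Some Examples

### 5.1 Noise That Treats All Positions Alike

Call $\mathcal M$ *symmetric* if permuting the coordinates of $v$ permutes the laws in $\mathcal M(v)$ in the same way. The law that the adversary actually chooses need not be symmetric.

**Corollary 1.** *A symmetric noise model is either erasing or stable. Hence, unless it is erasing, $\mathcal F_s$ is learnable at cost $\operatorname{poly}(N)/\varepsilon$ in any written order, even with $\kappa$-noisy answers for fixed $\kappa>0$.*

For instance, let an adversary flip up to a constant number $e$ of steps in every trace, and then flip each step independently with a fixed probability below $1/2$. At lengths above $2e$, the sign of $\mathbb E\sum_uT_u$ distinguishes the all-plus word from the all-minus word. The model is therefore stable.

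### 5.2 Bursts

**Corollary 2.** *The model $\mathcal M_{\rm burst}$ is sliding. With verified answers and $\varepsilon=1/5$, learning $\mathcal F_3$ under it costs $N^{\Theta(\log N)}$, whereas learning the causal targets in $\mathcal F_3$ has polynomial cost.*

### 5.3 Traces That Barely Beat Guessing

Let $\mathcal M_{q,\gamma}$ have $\Sigma=\{\pm1\}$. Its only requirement is that every set of $q$ steps be entirely correct with probability at least $2^{-q}+\gamma$. At $\gamma=0$ it permits a uniformly random trace.

**Corollary 3.** *Fix $q$ and $s\ge2$, and let $0<\gamma\le2^{-q}$. Under $\mathcal M_{q,\gamma}$, the class $\mathcal F_s$ is learnable at cost $N^{O(q)}/(\gamma\varepsilon)$ with verified answers, and at cost $N^{2^{O(q)}}/(\min(\gamma,\kappa)\varepsilon)$ with $\kappa$-noisy answers.*

*Conversely, fix $\kappa\in(0,1)$, a sufficiently large $q$, and $\varepsilon>0$ sufficiently small in terms of $q$. As $N\to\infty$, costs $N^{\Omega(q)}$ and $N^{2^{\Omega(q)}}$ are necessary in the two settings.*

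In this model, verifying the answers reduces the degree of the polynomial from $2^{\Theta(q)}$ to $\Theta(q)$.

## 6 Concluding Remarks

Within the family of Definition 1, the value of a noisy trace is decided by whether the noise can hide all words and whether it can hide thresholds. Stable noise permits efficient learning with neither a causal order nor verified answers. Under sliding noise the two together suffice, and Theorems 1 and 2 give superpolynomial lower bounds when either is missing. Under erasing noise they do not suffice.

**Limitations and Future Directions.** Positions in the trace are aligned, so unmarked insertions and deletions are not covered. The noise guarantee must hold for each input, not merely on average. The constants in Proposition 3(i) and (ii) come from compactness and are not explicit in general. The lower bounds concern SQ learners only.

Two finer questions remain open. We do not determine exactly which sliding models are hard with verified answers once the parity gate is disallowed. We also give no matching upper bound for sliding noise with noisy answers.

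## REFERENCES

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

Anonymous. Why chain-of-thought helps: A statistical query theory of intermediate reasoning. Submitted to *ICLR*, 2027.

I. Ben Yaacov. Model theoretic stability and definability of types, after A. Grothendieck. *Bulletin of Symbolic Logic*, 2014.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. In *NeurIPS*, 2020.

A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 1989.

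V. Feldman. Distribution-independent evolvability of linear threshold functions. arXiv:1103.4904, 2011.

W. Hodges. *A Shorter Model Theory*. Cambridge University Press, 1997.

N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. A theory of learning with autoregressive chain of thought. In *COLT*, 2025.

N. Joshi, R. Magen, N. Srebro, N. Tsilivis, and G. Vardi. Learning to think from multiple thinkers: How chain-of-thought heterogeneity affects efficient learnability. arXiv:2604.24737, 2026.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

R. Rivest and R. Sloan. A formal model of hierarchical concept learning. *Information and Computation*, 1994.

S. Shelah. *Classification Theory and the Number of Non-Isomorphic Models*. North-Holland, 1978.

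N. Wies, Y. Levine, and A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. In *ICLR*, 2023.

C. Wu, A. Grama, and W. Szpankowski. Robust online classification: From estimation to denoising. arXiv:2309.01698, 2023.

## A Some Classical Facts

**Fact 1 (Separation).** *Let $K_a$ be finitely many nonempty closed convex sets of distributions on a finite set, with empty intersection. There are $\gamma>0$ and functions $F_a$ with rational values in $[-1,1]$ such that $\sum_aF_a=0$ and $\mathbb E_\mu F_a\ge\gamma$ for all $\mu\in K_a$.*

*Proof.* The compact convex set $\prod_aK_a$ misses the linear subspace of tuples $(\nu,\dots,\nu)$. So some linear functional $(F_a)$ vanishes on the subspace and is positive on the product. This means that $\sum_aF_a=0$ and that the numbers $m_a:=\min_{\mu\in K_a}\mathbb E_\mu F_a$ have positive average $\bar m$. Replace $F_a$ by $F_a-m_a+\bar m$, rescale, and take a close rational approximation with sum zero. □

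**Fact 2 (SQ Lower Bound).** *Let $X$ be uniform. Consider $M\ge6$ targets, indexed by $\theta$, whose answers pairwise disagree with probability more than $2\varepsilon$. Suppose that:*

- *$T$ is independent of $(X,\tilde Y)$, and its law does not depend on $\theta$;*
- *$\mathbb E[\tilde Y\mid X]=c+\psi_\theta(X)$ for a constant $c$ that does not depend on $\theta$;*
- *for uniform $\theta$, $\mathbb E_\theta\langle f,\psi_\theta\rangle^2\le\lambda$ for all $f:\{\pm1\}^d\to[-1,1]$.*

*Then learning to error $\varepsilon$ requires $Q/\tau^2\ge1/(2\lambda)$.*

*Proof.* After averaging over $T$, a query has the form $f_0(x)+\tilde yf(x)$ with $|f|\le1$. Let the oracle return $\mathbb E[f_0+cf]$ whenever this is valid, and the exact value otherwise. By Markov's inequality, the first response is invalid for at most a $\lambda/\tau^2$ fraction of the targets.

Fix the learner's randomness and follow the transcript made of these target-independent responses. All but a $Q\lambda/\tau^2$ fraction of the targets produce this transcript. The resulting hypothesis is accurate for at most one of them. Hence $2/3\le Q\lambda/\tau^2+1/M$. □

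For $M$ distinct parities with verified answers, we may take $\varepsilon=1/5$, $c=0$ and, by Parseval's identity, $\lambda=1/M$.

## B Proof of Proposition 1

### B.1 Elimination

We state the first lemma for arbitrary objects, since Appendix C also uses it.

**Lemma 1.** *Consider at most $H$ objects, some of which are called sound, and a set $B$ of inputs. For each $x\in B$, suppose we have a tree of depth $\ell$, a referee for it with margin $\gamma$, and an object $\rho_a(x)$ at each leaf $a$. Suppose $Z(x)$ reaches $a$ whenever $\rho_a(x)$ is sound.*

*Then the response to query (2) is at least $-\tau$ for every sound object. If it is at least $-\tau$ for every object, then $\Pr(B)\le4H\tau/\gamma$.*

*Proof.* The queries lie in $[-1,1]$ because $\gamma\le1$. If $\rho$ is sound, then by (1) each term of (2) has nonnegative expectation given $x$. This proves the first claim.

Also by (1), $\sum_\rho\phi_\rho\le-(\gamma/2)\mathbf 1_B$. If every response is at least $-\tau$, every expectation is at least $-2\tau$. Thus $\gamma\Pr(B)/2\le2H\tau$. □

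### B.2 Sound Branches Compute Correctly

**Lemma 2.** *Suppose all sound candidates survive. On a branch whose final candidate is sound, $z_u=Z_u(x)$ after every visited slot $(t,u)$ with $t\ge\operatorname{depth}(u)$.*

*Proof.* Every candidate along the branch is a prefix of the final one, so it is sound. We use induction on the slots. Let $t\ge\operatorname{depth}(u)$. Every step that is a parent of $u$ has depth at most $t-1$. It was last visited in round $t-1$ or $t$, so its current value is correct. The true rule of $u$ therefore evaluates to $Z_u(x)$.

In case (i), a sound guess about $u$ was made at an earlier slot $(t',u)$, with $t'\ge\operatorname{depth}(u)$. The value was correct then and has not changed. In case (ii), the extension by the true rule is sound and survives, so the unique value collected is $Z_u(x)$. In case (iii), the appended guess is sound, so it assigns $Z_u(x)$. □

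In the causal version, parents are visited before their children. The same induction shows that $z_u$ is correct after slot $(1,u)$.

### B.3 Error and Number of Queries

Suppose all sound candidates survive at the start of a pass. Step 1 can then begin, because the true answer rule with no guesses survives. By Lemma 2, a sound responsible candidate predicts correctly, and a sound candidate at leaf $a$ implies that $Z(x)$ reaches $a$. By Lemma 1 and the fact that $\tilde Y=Y$, no sound candidate is removed. So the supposition holds in every pass.

Each pass but the last removes a candidate. There are thus at most $H$ passes and $2H^2$ queries. At termination,
$$\Pr(h\ne Y)\le\Pr(B)+\sum_\rho\mathbb E\,\phi'_\rho\le\frac{4H\tau}\gamma+2H\tau\le\varepsilon.$$
Step 1 has at most $2^\ell$ branches, and $H=N^{O(\ell)}$. This gives the stated cost. □

## C Proof of Proposition 2

An *expert* for a node is a function from inputs to $\{+1,-1,\bot\}$. It *speaks* at $x$ if its value there is not $\bot$. It is *sound* if it equals the value of its node wherever it speaks. Put
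$$c:=(s+1)^\ell,\qquad K:=d+2k(1+kR)^c,\qquad H:=(kRK^s)^\ell,\qquad \tau:=\frac{\min(\gamma,\kappa)\,\varepsilon}{4H(k+1)}.$$
For $t=0,\dots,k$, we construct a pool $\mathcal E_t$ of at most $K$ experts and a set $B_t$ of inputs with the following property.

**Invariant.** $\Pr(B_t)\le t\varepsilon/(k+1)$. For each $x\notin B_t$, every input node and every step of depth at most $t$ has a sound expert in $\mathcal E_t$ that speaks at $x$.

The learner does not know which experts are sound. Every pool contains the $d$ input coordinates. These make up $\mathcal E_0$, and $B_0=\varnothing$.

We now pass from $t$ to $t+1$. Let $W$ be the set of steps of depth at most $t+1$. It is used only in the analysis.

### C.1 Composition and Elimination

For every step $u$, every rule $g$, and every choice of experts in $\mathcal E_t$ for the arguments of $g$, form a *composite* expert for $u$. It applies $g$ when all the chosen experts speak, and outputs $\bot$ otherwise. There are at most $kRK^s$ composites. At each $x\notin B_t$, every $u\in W$ has a sound composite that speaks.

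A *team* consists of $\ell$ composites for distinct steps. It is sound if all its members are. There are at most $H$ teams, and initially all survive.

A *pattern* is an assignment of signs to at most $\ell$ steps. Fix $x$. A pattern of size $\ell$ is *open* if some surviving team outputs it at $x$. A smaller pattern is open if, for some unassigned step, both extensions to that step are open. All other patterns are *closed*.

Let $B$ be the set of inputs at which the empty pattern is open. For $x\in B$, dynamic programming over patterns finds a tree of depth $\ell$ with a surviving team at each leaf that outputs the leaf's pattern. Lemma 1 applies. Remove all teams whose response is below $-\tau$, recompute $B$, and repeat until none is removed. All sound teams survive, and finally $\Pr(B)\le\varepsilon/(k+1)$. Set $B_{t+1}:=B_t\cup B$.

Fix $x\notin B_{t+1}$. Call a pattern *correct* if it assigns only steps in $W$ and agrees with $Z(x)$. Then:

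(P1) The empty pattern is closed.

(P2) Every correct pattern of size $\ell$ is open, since a sound team outputs it.

(P3) A closed pattern $p$ of size less than $\ell$ has a closed extension to each unassigned step.

Using (P3), extend each such $p$ to a word $z^p\in\{\pm1\}^k$ for which
$$p[v]:=p\cup\{v\mapsto-z^p_v\}\quad\text{is closed for every step $v$ unassigned by $p$.}$$
Ties are broken in a fixed way.

### C.2 Compression

Keeping all composites would raise the pool size to the power $s$ at each stage. We replace them with experts that have short descriptions.

An *equation* is a statement $z_v=g(x,z)$ for a step $v$ and a rule $g$. It involves at most $s+1$ steps. It is *$W$-true* if $v\in W$ and $g$ is the true rule of $v$. In that case all the steps it involves lie in $W$.

Given a step $u$, a sign $b$ and a set $\rho$ of equations, consider the system $\rho\cup\{z_u=-b\}$. We define which closed patterns it *refutes*, by downward recursion on size.

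- Every closed pattern of size $\ell$ is refuted.
- A smaller closed pattern $p$ is refuted if $z^p$ violates some member of the system such that $p[v]$ is refuted for every step $v$ that is involved in that member and unassigned by $p$.

Enlarging $\rho$ preserves refutation. The expert $e_{u,b,\rho}$ outputs $b$ if $x\notin B_{t+1}$ and the empty pattern is refuted. Otherwise it outputs $\bot$. Let $\mathcal E_{t+1}$ consist of the input coordinates and all these experts with $|\rho|\le c$. It has at most $K$ members.

**Lemma 3.** *Let $u\in W$.*

*(i) If $\rho$ consists of $W$-true equations, then $e_{u,b,\rho}$ is sound.*

*(ii) For every $x\notin B_{t+1}$, there is a set $\rho$ of at most $c$ $W$-true equations such that $e_{u,Z_u(x),\rho}$ speaks at $x$.*

*Proof.* (i) Suppose the expert speaks at $x$ but $Z_u(x)=-b$. Then $Z(x)$ satisfies the whole system.

Let $p$ be a correct refuted pattern of size less than $\ell$. The word $z^p$ violates the member used to refute $p$, so it differs from $Z(x)$ at a step $v\in W$ involved in that member. Both words extend $p$, so $v$ is unassigned. Hence $p[v]$ is correct and refuted.

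Starting from the empty pattern, we thus reach a correct closed pattern of size $\ell$. This contradicts (P2).

(ii) Let $b=Z_u(x)$, $c_0=0$ and $c_j=1+(s+1)c_{j-1}$. We show that each closed pattern $p$ of size $\ell-j$ is refuted for some set of at most $c_j$ $W$-true equations. This holds by definition for $j=0$.

Let $j>0$. If $z^p_u=b$, then $z^p$ violates the member $z_u=-b$. Otherwise $z^p$ differs from $Z(x)$ somewhere on $W$. Take a step of least depth at which they differ. The two words agree on its parents, so $z^p$ violates the true equation of that step.

In either case we have a violated member involving at most $s+1$ steps, at the price of at most one equation. For each unassigned step $v$ that it involves, add the at most $c_{j-1}$ equations that refute $p[v]$. The union refutes $p$ and has at most $c_j$ equations.

Finally, apply this to the empty pattern, which is closed by (P1), and note that $c_\ell=((s+1)^\ell-1)/s\le c$. □

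Lemma 3 gives the invariant for $t+1$.

### C.3 Predicting the Answer

Form the at most $RK^s\le H$ composites for the answer from $\mathcal E_k$. At each $x\notin B_k$, a sound one speaks. Let $B$ be the set of inputs at which two surviving composites speak and disagree.

For $x\in B$, place two such composites at the leaves of the depth-one tree that queries $Y$. The functions $F_a=a\tilde Y$, for $a=\pm1$, sum to zero. The one with $a=Y(x)$ has conditional mean at least $\kappa$. The proof of Lemma 1 therefore applies with margin $\kappa$. Repeated elimination keeps all sound composites and ends with $\Pr(B)\le\varepsilon/(k+1)$.

Predict with the first surviving composite that speaks, or arbitrarily if none does. Outside $B_k\cup B$, all speaking survivors agree and one of them is sound. The error is at most $\varepsilon$.

Each of the $k+1$ stages uses $O(H^2)$ queries. On any input, all pools can be evaluated stage by stage in time $\operatorname{poly}(H)$. Since $H=N^{O(\ell(s+1)^\ell)}$, the stated cost follows. □

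## D Proof of Proposition 3

### D.1 Trees of Constant Depth

Let $U$ be the set of all steps queried in a tree. For each leaf $a$, let $K_a$ be the set of laws $\mu$ on $\Sigma^U$ with $\mu_{U(a)}\in\mathcal M(w(a))$. Call the tree *confusable* if $\bigcap_aK_a\ne\varnothing$.

By Fact 1 and heredity, a tree that is not confusable has a referee. At a fixed depth there are only finitely many trees, up to order-preserving renaming of steps. Their referees can thus be stored in a finite table, with a common positive margin. For (i) and (ii), it suffices to find a depth at which no tree, respectively no increasing tree, is confusable.

**Lemma 4.** *Suppose there are confusable trees of every depth. Then there are exchangeable laws $\nu_q$ on $\Sigma^q$, each a marginal of the next, such that every $w\in\{\pm1\}^q$ has a rearrangement $w'$ with $\nu_q\in\mathcal M(w')$. If the trees can be taken increasing, then we can take $w'=w$.*

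*Proof.* **Passing to an infinite tree.** For each depth, take a confusable tree and a law in $\bigcap_aK_a$. Identify tree nodes with finite strings of signs. Let $T_v$ be the random symbol at the step queried by node $v$.

By a diagonal argument, pass to a subsequence of depths along which two things hold. All finite-dimensional laws of $(T_v)$ converge, and the written order of each node relative to each of its ancestors is eventually constant. Kolmogorov's extension theorem gives a process $(T_v)$ indexed by the infinite binary tree. Call the sign by which a path leaves a node its *turn* there. By heredity and closedness:

(∗) For any finite set of nodes on an infinite path, the law of their symbols belongs to $\mathcal M$ of the word of their turns, both taken in written order.

**Choosing a path.** Let $\varphi_v:=(\mathbf 1\{T_v=\sigma\})_{\sigma\in\Sigma}$. These vectors lie in the set $\mathcal P$ of random probability vectors on $\Sigma$, defined on the probability space of the process. This set is closed, bounded and convex in a separable $L^2$ space. It is therefore compact and metrizable in the weak topology. Fix a countable base for that topology.

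Take a uniformly random infinite path. The turn at each node is a fair coin, independent of the path so far. So, almost surely, every basic open set that contains $\varphi_v$ for infinitely many nodes $v$ of the path does so for infinitely many nodes of each turn.

Fix such a path, and let $p\in\mathcal P$ be a weak cluster point of its vectors $\varphi_v$. Every weak neighborhood of $p$ contains $\varphi_v$ for infinitely many nodes of each turn. Define
$$\nu_q(\sigma_1,\dots,\sigma_q):=\mathbb E\prod_{i=1}^qp(\sigma_i).$$
These laws are exchangeable and consistent.

**Realizing a word.** Fix $w$ and $\delta>0$. Choose successively deeper nodes $v_1,\dots,v_q$ on the path, with turn $w_j$ at $v_j$, such that for every $\sigma\in\Sigma^q$,
$$\Big|\mathbb E\Big[\prod_{i<j}\varphi_{v_i}(\sigma_i)\cdot\big(\varphi_{v_j}(\sigma_j)-p(\sigma_j)\big)\cdot\prod_{i>j}p(\sigma_i)\Big]\Big|<\frac\delta q.$$
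This is possible because, once $v_1,\dots,v_{j-1}$ are fixed, these finitely many inequalities define a weak neighborhood of $p$.

Summing over $j$ shows that the law of $(T_{v_1},\dots,T_{v_q})$ is entrywise within $\delta$ of $\nu_q$. Since $\nu_q$ is exchangeable, this remains true after sorting the nodes into written order. By (∗), the sorted law lies in $\mathcal M(w')$ for a rearrangement $w'$ of $w$. For increasing trees, $w'=w$. Let $\delta\to0$ along a sequence on which $w'$ is constant, and use closedness. □

**Proof of (ii).** If increasing confusable trees exist at every depth, then $\nu_q\in\mathcal M(w)$ for all $q$ and all $w\in\{\pm1\}^q$. So $\mathcal M$ is erasing. □

**Proof of (i).** Suppose confusable trees exist at every depth. Apply Lemma 4 to a word with $2q$ signs of each kind. In its rearrangement, let $b$ be the first sign to occur $q$ times. At least $q$ copies of $-b$ come later, so every word $b^j(-b)^{q-j}$ is a subsequence. By heredity, $\nu_q$ lies in all the sets $\mathcal M(b^j(-b)^{q-j})$.

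One sign $b$ works for infinitely many $q$, and hence for all $q$ by heredity. So $\mathcal M$ is not stable. □

### D.2 Trees of Logarithmic Depth

Since $\mathcal M$ is not erasing, there is a $q$ with $\bigcap_{v\in\{\pm1\}^q}\mathcal M(v)=\varnothing$. Fact 1 gives functions $f_v:\Sigma^q\to[-1,1]$ with $\sum_vf_v=0$ and $\mathbb E_\mu f_v\ge\gamma_0>0$ for all $\mu\in\mathcal M(v)$.

Take a tree of depth $\ell\ge q$. Write $a_u$ for the value that leaf $a$ assigns to step $u\in U(a)$. With subsets listed in written order, define
$$S_a(T):=\binom\ell q^{-1}\sum_{J\subseteq U(a),\,|J|=q}f_{a_J}(T_J).$$
If the true trace reaches $a$, heredity gives $\mathbb E\,S_a(T)\ge\gamma_0$.

Now fix $T\in\Sigma^k$ and choose $a$ uniformly. For an interval $I\subseteq[k]$ and a symbol $\sigma$, consider
$$\sum_{u\in U(a)\cap I,\ T_u=\sigma}a_u.$$
Along the random path this is a martingale with $\ell$ increments bounded by one, because each step is selected before its value is drawn. Let $\Delta(a)$ be the largest absolute value of these at most $|\Sigma|k^2$ sums. The standard bound on the maximum of sub-Gaussian variables gives
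$$\mathbb E_a\Delta(a)\le\sqrt{2\ell\ln(2|\Sigma|k^2)}.$$

Since $\sum_vf_v=0$, the Fourier expansion in $v$ has no constant term:
$$f_v(\sigma_1,\dots,\sigma_q)=\sum_{\varnothing\ne A\subseteq[q]}c_A(\sigma_1,\dots,\sigma_q)\prod_{i\in A}v_i,\qquad|c_A|\le1.$$
Fix $A$, the symbols $\sigma_1,\dots,\sigma_q$, and some $i\in A$. Group the sets $J$ with $T_J=(\sigma_1,\dots,\sigma_q)$ according to their elements other than the $i$-th. There are at most $\binom\ell{q-1}$ groups. Within a group, the $i$-th element ranges over the steps of $U(a)$ that lie in one interval and carry the symbol $\sigma_i$. Each group thus contributes at most $\Delta(a)$ in absolute value. Therefore
$$\mathbb E_a|S_a(T)|\le(2|\Sigma|)^q\,\frac q{\ell-q+1}\,\sqrt{2\ell\ln(2|\Sigma|k^2)}.$$

For $\ell=\lceil\ell_0\ln(2k)\rceil$ and a large enough constant $\ell_0$, this is at most $\gamma_0/2$ for all $k$ and $T$. Then $F_a:=(S_a-\gamma_0/2)/2$ is a referee with margin $\gamma_0/4$. This proves (iii).

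A truncation of a confusable tree is confusable, so one sufficiently large $\ell_0$ serves in all three parts. □

## E Proofs of Theorems 1 and 2

The upper bounds follow from Propositions 1–3. For each lower bound, we construct targets whose traces all lie in a set that the noise hides. The adversary draws $T$ independently from the common law, and we apply Fact 2. Intermediate values of $N$ are handled by adding unused inputs.

### E.1 Erasing Models

Let $k=d$. For $\theta\subseteq[d]$, let $Z_j=\prod_{i\in\theta,\,i\le j}x_i$ and $Y=Z_d$. These are causal targets in $\mathcal F_2$, and they compute $2^d$ distinct parities. Fact 2 gives $Q/\tau^2\ge2^{d-1}$, with $N=2d+1$. □

### E.2 Hidden Thresholds with Verified Answers

We build a circuit that carries out a binary search and whose entire trace is a threshold. Let $d=2^L$ and $k=2^L-1$. For $\theta=\{\theta_1<\dots<\theta_L\}\subseteq[d]$, put $\beta_0=1$ and $\beta_i=x_{\theta_1}\cdots x_{\theta_i}$. Let $J(x)\in\{0,\dots,k\}$ be the $L$-bit integer whose $i$-th most significant bit is $(1+\beta_i)/2$.

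Treat $Z_0=+1$ and $Z_{2^L}=-1$ as constants. Each $j\in[k]$ is an odd multiple of $r=2^{L-i}$ for a unique $i\in[L]$. Let $\xi_j=+1$ if $i=1$ or if the $(i-1)$-th most significant of the $L$ bits of $j$ is $1$. Otherwise let $\xi_j=-1$. Define
$$Z_j:=\operatorname{Maj}\big(Z_{j-r},\,Z_{j+r},\,\xi_jx_{\theta_i}\big).\tag{4}$$
The numbers $j\pm r$ are multiples of $2r$, so the graph is acyclic.

We claim that $Z_j=+1$ exactly when $j\le J(x)$, and we use induction on $i$. If $Z_{j-r}=Z_{j+r}$, then (4) returns their common value, as required. Otherwise $j-r\le J<j+r$, so $J$ and $j$ share their first $i-1$ bits. Then $\xi_j=\beta_{i-1}$ and $Z_j=\beta_i$. This is $+1$ exactly when the $i$-th bit of $J$ is $1$, that is, when $J\ge j$.

The trace is therefore $+^J-^{k-J}$. If $\mathcal M$ hides thresholds of the other sign, write the steps in reverse order. Since $k$ is odd,
$$Y:=\prod_jZ_j=(-1)^{k-J}=\beta_L=\prod_{i\in\theta}x_i.$$
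We obtain $\binom{2^L}L$ distinct parities in $\mathcal F_3^\oplus$, with $N=2^{L+1}$. Fact 2 gives $Q/\tau^2\ge N^{\Omega(\log N)}$. This completes the proof of Theorem 1. □

### E.3 Hidden Thresholds with Noisy Answers

Split $d=Lm$ inputs into $L$ blocks of size $m\ge2$, and choose $\theta_j$ from block $j$. Reading $+1$ as true, let
$$Z_1=x_{\theta_1},\qquad Z_j=Z_{j-1}\wedge x_{\theta_j},\qquad Y=Z_L.$$
This is a causal target in $\mathcal F_2$ whose trace is a threshold. If necessary, negate all the steps to obtain the sign that $\mathcal M$ hides. The $m^L$ answer functions pairwise disagree with probability at least $2^{-L}$.

Write $\chi_{\theta,S}=\prod_{j\in S}x_{\theta_j}$, so that $Y=-1+2^{1-L}\sum_{S\subseteq[L]}\chi_{\theta,S}$. Following Feldman (2011), keep only the high levels:
$$P_\theta:=2^{1-L}\sum_{|S|>L/4}\chi_{\theta,S}.$$
By Hoeffding's inequality, at most an $e^{-L/8}$ fraction of the sets $S$ are dropped. So $|Y-(P_\theta-1)|\le\eta:=2e^{-L/8}$ pointwise. Let the adversary choose
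$$\mathbb E[\tilde Y\mid X=x]=\frac{P_\theta(x)-1}{1+\eta}.$$
This value lies in $[-1,1]$. Its product with $Y(x)$ is at least $(1-\eta)/(1+\eta)$, which exceeds $\kappa$ for large $L$.

Apply Fact 2 with $\psi_\theta=P_\theta/(1+\eta)$. For fixed $S$ and uniform $\theta$, the character $\chi_{\theta,S}$ is uniform over $m^{|S|}$ distinct characters. For $|f|\le1$, the Cauchy–Schwarz inequality and Parseval's identity give
$$\mathbb E_\theta\langle f,\psi_\theta\rangle^2\le4\cdot2^{-L}\sum_{|S|>L/4}\mathbb E_\theta\langle f,\chi_{\theta,S}\rangle^2\le4m^{-L/4}.$$
Hence
$$Q/\tau^2\ge m^{L/4}/8\qquad\text{whenever }\varepsilon\le2^{-L-2}.\tag{5}$$

Take $m=2^L$. Then $N=L2^L+L+1$, so $1/N\le2^{-L-2}$ for $L\ge4$. The bound (5) becomes $N^{\Omega(\log N)}$. This completes the proof of Theorem 2. □

## F Proofs of the Corollaries

**Corollary 1.** Suppose a symmetric model hides thresholds. On $2^\ell-1$ steps, consider the tree of depth $\ell$ that locates a threshold by binary search. Every leaf is reached by one of the hidden threshold words. By heredity, their common law makes the tree confusable.

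Lemma 4 now gives, for each word $w\in\{\pm1\}^q$, a rearrangement $w'$ with $\nu_q\in\mathcal M(w')$. Symmetry of $\mathcal M$ and exchangeability of $\nu_q$ give $\nu_q\in\mathcal M(w)$. So the model is erasing. The learning bound for the stable case follows from Propositions 2 and 3. □

**Corollary 2.** Deleting positions turns an interval into an interval, so $\mathcal M_{\rm burst}$ is hereditary. The point mass on the all-plus word shows that it hides thresholds. A word of length three is within one burst of only seven of the eight words, so the model is not erasing. The upper bounds follow from Theorem 1.

For the lower bound, append to the circuit (4) the steps
$$Z'_j=Z'_{j-1}\vee(Z_{2j-1}\wedge\neg Z_{2j}),\qquad j=1,\dots,2^{L-1},$$
with the constant $Z'_0=-1$. Then $Z'_j=+1$ exactly when $J$ is odd and $J\le2j-1$. The answer $Y:=Z'_{2^{L-1}}$ equals $\beta_L$, and all gates have fan-in at most three.

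The minus signs of the full trace form one interval. The adversary can therefore always report the all-plus word. Fact 2 again gives $N^{\Omega(\log N)}$. □

**Corollary 3.** For a tree of depth $q$, the functions $F_a=\mathbf 1\{T\text{ reaches }a\}-2^{-q}$ form a referee with margin $\gamma$. Propositions 1 and 2 give the upper bounds.

For the lower bounds, note that the model hides any set of $2^{q-1}$ words. A uniform draw from the set is entirely correct with probability $2^{1-q}\ge2^{-q}+\gamma$.

With verified answers, compute a parity of $q$ inputs using $q-1$ steps of fan-in two. All possible traces are hidden, so Fact 2 gives $Q/\tau^2\ge\frac12\binom dq$.

With noisy answers, use the construction of Appendix E.3 with $L=2^{q-1}-1$. It has $2^{q-1}$ possible traces, so they are hidden. For fixed large $q$ and $m\to\infty$, the bound (5) is $N^{2^{\Omega(q)}}$. □
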